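\documentclass[final,3p,times]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of local stability in a transient Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that one component of a countable Markov chain follows an ergodic transition matrix whenever the remaining coordinates are positive. Adan, Foss, Shneer and Weiss showed that this component converges in total variation if the remaining coordinates tend to infinity almost surely. We prove this in a few lines, without coupling. The same inequality gives their second result, in which the divergence is only in probability, for chains that are stochastically monotone in the usual sense. An example shows that monotonicity on orthants alone is not enough.
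\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.introduction}

In an overloaded network, some queues may grow without bound while the others settle into equilibrium. The reason is that a queue which never empties affects its neighbours in a way that does not depend on its length. The ergodic theorem does not apply directly, since the whole network has no stationary distribution and its stable part is not a Markov chain.

Adan, Foss, Shneer and Weiss \cite{AFSW} gave two general criteria for such \emph{local stability}. Their main result assumes that the unstable coordinates diverge almost surely. It is proved by constructing an auxiliary three-component chain, which couples a stopped copy of the system with an ergodic chain. Their second result assumes monotonicity and divergence in probability. It has a separate proof, which uses a monotone stochastic recursion, a stationary solution indexed by all the integers, and backward coupling.

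We show that none of these constructions is needed. A one-line induction gives an inequality, \eqref{eq.main} below, for a time window with starting point $n$ and length $r$. Letting $r\to\infty$ first gives the main result, with its hypotheses unchanged (Proposition~\ref{p1}). Letting $n\to\infty$ first gives the second result (Proposition~\ref{p2}). There we take monotonicity in its usual sense, which the proof in \cite{AFSW} also requires. The statement in \cite{AFSW} asks only for monotonicity on orthants, and Remark~\ref{r.orthant} shows that it is false in that form. Section~\ref{sec.examples} recalls the motivating models, and Section~\ref{sec.results}, which can be read on its own, contains the proofs.

Several of the ideas have earlier sources. Restarting at a late deterministic time, after which the boundary is unlikely to be visited, is taken from \cite{AFSW}. Comparison with a fixed kernel over a window of fixed length, under a tightness condition, is used by Roberts and Rosenthal \cite{RR} for adaptive Monte Carlo algorithms, by means of coupling. Bounding the stable queues by those of a saturated system goes back at least to Goodman and Massey \cite{GM}, and the comparison of monotone kernels is classical \cite{KKO}.

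\section{Examples of local stability}
\label{sec.examples}

\subsection{Jackson networks}

Goodman and Massey \cite{GM} study Jackson networks in which some nodes receive at least as much work as they can process. While all these nodes are busy, they act as Poisson sources for the other nodes, which then form an ergodic network. The queues at those other nodes are shown to converge in law by enclosing them between two ergodic systems. A critically loaded queue may diverge in probability only, which motivates Proposition~\ref{p2}.

\subsection{Skill based service}

Adan and Weiss \cite{AW} treat parallel servers, each able to handle certain customer types, working in order of arrival. Under overload and complete resource pooling, the backlog behind the last server diverges almost surely. The order of the servers and the numbers of customers waiting between them nevertheless have a limit law. This is the behaviour described by Proposition~\ref{p1}.

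\subsection{Wireless networks and polling systems}

Stable and unstable queues also coexist in the multi-hop wireless networks of Shneer and van de Ven \cite{SV}, and in the polling systems of Foss, Chernova and Kovalevskii \cite{FCK}. All these models are described more fully in \cite{AFSW}.

\section{Local stability of transient Markov chains}
\label{sec.results}

For a vector $l$, we write $l>0$ when all its coordinates are positive. The total variation distance between probability distributions is
\[
\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|=\sup_B\big(\mu(B)-\nu(B)\big).
\]
A transition matrix $P$ is \emph{ergodic}, with stationary distribution $\pi$, if $\|\nu P^r-\pi\|\to0$ as $r\to\infty$ for every initial distribution $\nu$. This covers all irreducible, aperiodic, positive recurrent matrices.

\begin{proposition}[{\cite[Proposition 1]{AFSW}}]
\label{p1}
Let $X(n)=(X_1(n),X_2(n))$ be a Markov chain with values in $\Z_+^k\times\Z_+^m$, such that:
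\begin{enumerate}
\item From every initial state, each coordinate of $X_2(n)$ tends to infinity almost surely.
\item There is an ergodic transition matrix $P$, with stationary distribution $\pi$, for which
\[
\PP(X_1(n+1)=j\mid X_1(n)=i,\ X_2(n)=l)=P_{i,j}\qquad\text{whenever } l>0.
\]
\end{enumerate}
Then, from every initial state, the law $\mu_n$ of $X_1(n)$ satisfies $\|\mu_n-\pi\|\to0$.
\end{proposition}

\begin{proof}
Let $A_{n,r}$ be the event that $X_2(t)>0$ for all $n\le t<n+r$. We claim that
\begin{equation}
\label{eq.dom}
\PP(X_1(n+r)=j,\ A_{n,r})\le(\mu_nP^r)_j\qquad\text{for all } j.
\end{equation}
For $r=0$ this is an equality. The event $A_{n,r+1}\subseteq A_{n,r}$ is determined by time $n+r$ and implies $X_2(n+r)>0$. So the Markov property and Condition~2 give the induction step:
\[
\PP(X_1(n+r+1)=j,\ A_{n,r+1})=\sum_i\PP(X_1(n+r)=i,\ A_{n,r+1})\,P_{i,j}\le\sum_i(\mu_nP^r)_i\,P_{i,j}.
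\]
Summing \eqref{eq.dom} over $j\in B$ gives $\mu_{n+r}(B)\le(\mu_nP^r)(B)+\PP(A_{n,r}^c)$ for every set $B$, and hence
\begin{equation}
\label{eq.main}
\|\mu_{n+r}-\pi\|\le\|\mu_nP^r-\pi\|+\PP(A_{n,r}^c).
\end{equation}
Let $r\to\infty$. Since $P$ is ergodic,
\[
\limsup_{t\to\infty}\|\mu_t-\pi\|\le\PP(X_2(t)\text{ has a zero coordinate for some } t\ge n).
\]
By Condition~1, the right-hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{remark}
Countability plays no role. Let $X$ be a discrete-time Markov chain on a measurable space, $M$ a measurable map and $G$ a measurable set. Suppose that $X(n)\in G$ for all large $n$ almost surely, and that, given $X(n)=x\in G$, the law of $M(X(n+1))$ is $P(M(x),\cdot)$ for a kernel $P$ that is ergodic in the above sense. The same proof, with integrals in place of sums, shows that the law of $M(X(n))$ converges to $\pi$ in total variation. This is the discrete-time extension indicated in \cite[Remark 1]{AFSW}.
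\end{remark}

Inequality \eqref{eq.main} used Condition~2 only. We now take its two limits in the opposite order. Vectors are ordered coordinatewise, ``increasing'' means non-decreasing, and $\PP_x$, $\EE_x$ refer to the chain started at $x$.

\begin{proposition}[{cf.\ \cite[Proposition 2]{AFSW}}]
\label{p2}
Let $X(n)=(X_1(n),X_2(n))$ be a Markov chain on $\Z_+^k\times\Z_+^m$ that satisfies Condition~2 and the following:
\begin{enumerate}
\item[$\widetilde{1}$.] From the initial state $0$, each coordinate of $X_2(n)$ tends to infinity in probability.
\item[3.] The chain is stochastically monotone: $x\mapsto\EE_x f(X(1))$ is increasing for every bounded increasing $f$.
\end{enumerate}
Then, from every initial state, $\|\mu_n-\pi\|\to0$.
\end{proposition}

\begin{proof}
Fix the initial state $x$. Iterating Condition~3 gives $\PP_x(X_2(n)>0)\ge\PP_0(X_2(n)>0)\to1$. By the union bound, $\PP_x(A_{n,r}^c)\to0$ as $n\to\infty$, for each fixed $r$.

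Let $g$ be bounded and increasing on $\Z_+^k$. Then $\EE_{(i,l)}\,g(X_1(1))$ is increasing in $(i,l)$ and equals $Pg(i)$ for $l>0$. Hence it is at most $Pg(i)$ for every $l$, and $Pg$ is again bounded and increasing. Therefore
\[
\mu_ng\le\mu_{n-1}Pg\le\dots\le\mu_0P^ng\longrightarrow\pi g .
\]
Taking for $g$ the indicator of the complement of $F=\{0,\dots,N\}^k$, we get $\limsup_n\mu_n(F^c)\le\pi(F^c)$. Since $\|\mu_nP^r-\pi\|\le\sum_i\mu_n(i)\,\|P^r(i,\cdot)-\pi\|$, letting $n\to\infty$ in \eqref{eq.main} gives
\[
\limsup_{t\to\infty}\|\mu_t-\pi\|\le\max_{i\in F}\|P^r(i,\cdot)-\pi\|+\pi(F^c).
\]
Now let $r\to\infty$, and then $N\to\infty$.
\end{proof}

\begin{remark}
\label{r.first}
The second paragraph of the proof uses Condition~3 only for functions of the first component. This weaker assumption, suggested in \cite[Remark 4]{AFSW}, therefore suffices for every initial state $x$ with $\PP_x(X_2(n)>0)\to1$. Under Condition~$\widetilde1$, all states reachable from $0$ have this property, because
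\[
\PP_0(X(s)=x)\,\PP_x(X_2(n)\not>0)\le\PP_0(X_2(s+n)\not>0).
\]
\end{remark}

\begin{remark}
\label{r.orthant}
The proof in \cite{AFSW} starts from a representation $X(n+1)=\varphi(X(n),U_n)$, with i.i.d.\ $U_n$ and $\varphi$ increasing in the state. Such a representation implies Condition~3, so Proposition~\ref{p2} covers every chain to which that proof applies. The hypothesis stated in \cite{AFSW} is weaker:
\begin{equation}
\label{eq.orthant}
x\mapsto\PP_x(X(1)\ge y)\quad\text{is increasing for every } y\in\Z_+^{k+m}.
\end{equation}
For $k=1$, the increasing sets of values of $X_1$ are half-lines. By Remark~\ref{r.first}, \eqref{eq.orthant} then suffices for all initial states reachable from $0$; we make no claim about other initial states. For $k=2$, \eqref{eq.orthant} does not suffice even for the initial state $0$, as the following example shows.

\medskip
\noindent{\bf Example.}
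Let $k=2$, $m=1$ and $p_v=(v+2)/(2v+6)$. From the state $((a,b),l)$, with $v=\max(a,b)$, the two components move independently, as follows.
\begin{itemize}
\item $X_2$ moves to $0$ with probability $1/(v+1)$, and to $v$ otherwise.
\item Each coordinate of $X_1$ moves to $v+1$ with probability $p_v$, and to $(v-1)^+$ otherwise. The two upward moves are the same event if $l>0$, and disjoint events if $l=0$. The latter is possible since $p_v<1/2$.
\end{itemize}

To check \eqref{eq.orthant}, let $q_v(y)$ be the probability that a given coordinate of $X_1$ moves to a value at least $y$. It is increasing in $v$, because $p_v$ is. The probability that $X_1(1)\ge(y_1,y_2)$ equals
\[
\min\big(q_v(y_1),q_v(y_2)\big)\quad\text{if } l>0,
\qquad
\big(q_v(y_1)+q_v(y_2)-1\big)^+\quad\text{if } l=0,
\]
and so is increasing in $v$ and $l$. The probability that $X_2(1)\ge y_3$ is also increasing in $v$. Taking the product gives \eqref{eq.orthant}.

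Condition~2 holds as well. The matrix $P$ reaches the diagonal in one step. There it is an irreducible aperiodic birth-and-death chain, whose detailed balance equations have the summable solution $1/((v+2)(v+4))$.

Now start from $0$, and let $V(n)$ be the larger coordinate of $X_1(n)$. Given $V(0),\dots,V(n)$, with $V(n)=v$, the event $X_2(n)=0$ has probability $1/(V(n-1)+1)\ge1/(v+2)$ for $n\ge1$, and probability $1$ for $n=0$. On this event the chance of an upward step of $V$ is doubled. So $V$ moves to $v+1$ with conditional probability at least
\[
p_v\Big(1+\frac1{v+2}\Big)=\frac12,
\]
and otherwise to $(v-1)^+$. Thus $V(n)$ stochastically dominates the simple symmetric random walk reflected at $0$, and $V(n)\to\infty$ in probability. It follows that $X_2(n)\to\infty$ in probability, which is Condition~$\widetilde1$, while $X_1(n)$ has no limiting distribution.

If $P$ is required to be irreducible on all of $\Z_+^2$, replace each new value of $X_1$ by its coordinatewise maximum with a fresh pair of independent geometric variables on $\Z_+$. Given that pair, the preimage of an orthant is an orthant, so \eqref{eq.orthant} still holds. The lower bound on $V$ also persists. The new $P$ is irreducible and aperiodic, and it is positive recurrent by Foster's criterion, since the drift of $V^2$ under $P$ is $1-2v/(v+3)+o(1)\to-1$ as $v\to\infty$.
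\end{remark}

\end{document}
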